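# Quilt: The Price of Keeping Coefficient Blocks in Place in Federated Learning with Neural Composition and Adaptive Local Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Heroes framework, a client of width $p$ trains the $p^2$ least trained of $P^2$ coefficient blocks. This keeps the variance of the update counts at most $\tau_{\max}^2/4$, where $\tau_{\max}$ is the largest local update frequency. However, it moves blocks to new positions, so a local model is generally not a sub-network of the global one. We ask how much balance is lost if blocks must stay in place. We answer this for all rules that, like the least-trained rule, select blocks without using the current client's frequency. The optimal worst-case expected variance is $\Theta(\tau_{\max}^2\log P/\log\log P)$, however long training runs. A new randomized scheduler, Quilt, attains it. On the inputs that force this loss, knowing the frequency in advance restores a constant variance.

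**Index Terms:** *Federated Learning, Neural Composition, Local Update Frequency, Online Discrepancy.*

## I. Introduction

Clients in federated learning (FL) differ in both the size of the model they can hold and the number of local iterations they can finish. Sub-model methods [3]–[6] handle the first difference by giving each client a subset of the channels of every layer. As a result, some weights are trained more often than others.

Heroes [1], building on Flanc [2], makes this imbalance an explicit constraint. It counts the local iterations spent on each coefficient block, bounds the variance of these counts, and always sends out the least trained blocks. However, those blocks may lie anywhere. Once they are reshaped into a local weight, two blocks that feed different global channels may feed the same local one. Avoiding this means choosing $p$ rows and $p$ columns, and then $2p$ choices have to balance $P^2$ counts.

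*How evenly can the blocks be trained if every client must receive a true sub-network?* The contributions are as follows:

- We construct Quilt, an online scheduler with expected variance $O(\tau_{\max}^2\log\kappa/\log\log\kappa)$ at every time, where $\kappa\le P$ measures how extreme the widths are. It handles arbitrary widths and frequencies. The variance of the standard sub-network schedules can grow without bound.
- We prove a matching lower bound for every rule that does not see the current frequency, randomized or not. Two frequency values suffice.
- When $P$, the widths and the frequencies are powers of two, the lower bound still holds, but a rule that sees the frequency achieves $12\tau_{\max}^2$. This gives a precise sense in which blocks and frequencies must be assigned jointly, as [1] argues informally.

## II. Background and Motivation

### A. Enhanced Neural Composition

Each layer has a shared basis and $P^2$ coefficient blocks. The product of the basis with one block connects a group of input channels to a group of output channels. We read the reshaping step of [1] as tiling these products, so the global blocks are indexed by $[P]\times[P]$ and a local weight is a $p\times p$ array of blocks.

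The blocks are *in place* if two of them share a local row exactly when they share a global row, and likewise for columns. Local rows and columns then correspond to distinct global ones. Hence the selected set is a *rectangle* $A\times B$ with $|A|=|B|=p$.

### B. Adaptive Local Update

List the participating clients of all rounds in the order in which the server handles them. Request $t$ has width $p_t$ and frequency $\tau_t\in[0,\tau_{\max}]$. We treat both as imposed by the client's resources.

For any array $X$, let $\bar X$ be the mean and $\|X\|$ the root mean square of its entries. The counts and the variance of [1] are

$$C_t=\sum_{s\le t}\tau_s\mathbf 1_{A_s}\mathbf 1_{B_s}^{\top},\qquad \mathcal V_t=\|C_t-\bar C_t\|^2 .$$

A rule is *blind* if its selection for request $t$ depends only on $p_t$, the earlier requests and its random bits. Such a rule applies even when the number of completed iterations is learned afterwards.

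The least-trained rule is blind. By the usual list scheduling induction [8], it keeps all counts within $\tau_{\max}$ of each other: a selected count starts at most $\tau_{\max}$ below an unselected one and ends at most $\tau_{\max}$ above it. Its variance is therefore at most $\tau_{\max}^2/4$. This is the benchmark for in-place rules.

## III. Proposed Framework

A request of width $P$ receives every block and does not affect the variance. For any other request, put

$$\alpha=p/P,\qquad q=\min(p,P-p),\qquad \beta=q/P .$$

Quilt draws $q$ rows and $q$ columns. If $p\le P/2$, these are $A$ and $B$, and we set $\sigma=1$. Otherwise $A$ and $B$ are their complements, and $\sigma=-1$. There are three phases.

***1) Class and Atom Assignment.*** Let $n_0=16\le P$ and $n_{i+1}=\min\{P,\,n_i\lceil\sqrt{\ln n_i}\,\rceil\}$. A request joins the first class $i$ with $\beta n_i\ge 8$ or $n_i=P$. Writing $N=n_i$, we have $\beta N\le 8\lceil\sqrt{\ln N}\,\rceil$. Classes run independently. Each one first relabels the rows and the columns by two independent uniform permutations.

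Let $m\ge0$ be maximal with $N(2^{m+1}-1)\le P$. The remainder is less than $2N\cdot2^m$. Dividing it by $2^m$ and writing what is left in binary gives

$$P=\sum_{k=0}^m N_k2^{m-k},\qquad N\le N_k\le 3N .$$

Partition $[P]$ into *levels* $I_0,\dots,I_m$, where $I_k$ consists of $N_k$ *atoms* of size $2^{m-k}$. Then $|I_k|/P\le3\cdot2^{-k}$.

***2) Block Selection.*** We describe the rows, and use primes for the columns. Put $Q_k=\sum_{j\le k}N_j2^{k-j}$, $c_{-1}=0$ and $c_m=q$. Quilt picks integers $c_0,\dots,c_{m-1}$ with $e_k:=c_k-\beta Q_k\in[-2,2]$. It then picks a set $U_k$ of

$$d_k=c_k-2c_{k-1}=\beta N_k+e_k-2e_{k-1}\qquad(e_{-1}=e_m=0)$$

atoms from level $k$. The total size telescopes to $q$.

If $m=0$, then $d_0=\beta N_0$. If $m\ge1$, then $N<P$, so $\beta N_k\ge8$, while $|d_k-\beta N_k|\le6$. In both cases

$$\frac\beta4\le\frac{d_k}{N_k}\le\frac{7\beta}4\le\frac78,\qquad 1\le d_k\le L(N):=30\lceil\sqrt{\ln N}\,\rceil. \tag{1}$$

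We record the selection by *modes*. Each mode $f$ has a value $z_f$, a rate $r_f$, a depth $k_f$ and a linear map $\Gamma_f$ into $\mathbb R^P$.

| Mode | $z_f$ | $r_f$ | $k_f$ | $\Gamma_fz$ |
|---|---|---|---|---|
| level $k\le m$ | $\mathbf 1_{U_k}-d_k/N_k\in\mathbb R^{N_k}$ | $\beta$ | $k$ | $z_x$ on atom $x$ of $I_k$, zero elsewhere |
| carry $k<m$ | $e_k$ | $1$ | $k$ | $z(\mathbf 1_{I_k}/N_k-2\cdot\mathbf 1_{I_{k+1}}/N_{k+1})$ |
| constant $\star$ | $\sigma\alpha$ | $\alpha$ | $0$ | $z\mathbf 1$ |

Checking each level gives $\sigma\mathbf 1_A=\sum_f\Gamma_fz_f$. From now on, a *pair* means a row mode and a column mode $(f,g)\ne(\star,\star)$. Summing over pairs,

$$\mathbf 1_A\mathbf 1_B^\top-\alpha^2=\sum_{(f,g)}\Gamma_f\,v_{fg}\,\Gamma_g^\top,\qquad v_{fg}:=z_f{z'_g}^{\top}. \tag{2}$$

Each $\Gamma_f$ multiplies $\|\cdot\|^2$ by at most $3\cdot2^{-k_f}$, so

$$\|\Gamma_fX\Gamma_g^\top\|\le3\cdot2^{-(k_f+k_g)/2}\|X\|. \tag{3}$$

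Let $\Pi_f$ subtract the mean for a level mode, and be the identity otherwise. The orthogonal projection $\Pi_{fg}X=\Pi_fX\Pi_g$ fixes $v_{fg}$. It increases the largest absolute entry by a factor of at most 4.

In the *neutral law*, each $c_k$ with $0\le k<m$ is an independent unbiased rounding of $\beta Q_k$ to an adjacent integer. Given these, the sets $U_k$ are independent and uniform.

For each pair, Quilt stores an array $Y_{fg}$ of the shape of $v_{fg}$, initially zero. Let $w_f=1/(5(1+k_f)^2)$, so that $\sum_f w_f<1$. With probability $w_fw_g$, Quilt draws $(A,B)$ from the law of Lemma 2 below for the pair $(f,g)$ and $\psi=-\operatorname{sgn}Y_{fg}$. Signs are taken entrywise, with $\operatorname{sgn}0=0$. With the remaining probability, it draws the two sides neutrally and independently.

***3) Feedback Update.*** Once $\tau$ is known, every array of the class is updated by

$$Y_{fg}\leftarrow Y_{fg}+\tau\big(v_{fg}-\rho_{fg}(\mathrm{Id}-\Pi_{fg})\operatorname{sgn}Y_{fg}\big), \tag{4}$$

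where $\rho_{fg}=\gamma w_fw_gr_fr_g$ and $\gamma$ is the constant of Lemma 2. Thus Quilt is blind. The correction term in (4) vanishes under $\Pi_{fg}$. Its purpose is to give each entry its own drift towards zero.

## IV. Balance Analysis

**Assumption 1 (*Oblivious Requests*).** The sequence $(p_t,\tau_t)$ is arbitrary, but fixed before the rule draws its random bits.

**Assumption 2 (*Heterogeneity*).** For some $\kappa\in[16,P]$, every width $p<P$ satisfies $\min(p,P-p)\ge P/\kappa$.

Taking $\kappa=P$ allows all widths. Quilt needs to know neither $\kappa$ nor $\tau_{\max}$. All implied constants below are absolute.

The analysis rests on three lemmas. The first shows that rectangles of slowly growing size can change the selection probabilities of individual cells by a constant factor. It is the source of the $\log\log$ saving.

**Lemma 1.** There is an absolute $\eta\in(0,1/2]$ with the following property. Let $N_1,N_2\ge N\ge16$ and $1\le d_i\le\min\{L(N),7N_i/8\}$. Let $\psi$ be an $N_1\times N_2$ matrix with zero row and column sums and entries in $[-\eta,\eta]$. Then there are random sets $U,U'$ of sizes $d_1,d_2$ such that, for all $x,y$,

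$$\Pr[x\in U,\ y\in U']=\frac{d_1d_2}{N_1N_2}(1+\psi_{xy}).$$

Summing over $y$ or $x$ gives $\Pr[x\in U]=d_1/N_1$ and $\Pr[y\in U']=d_2/N_2$.

*Proof.* Write $L=L(N)$. By the Kővári–Sós–Turán theorem [9], a set of cells containing no $L\times L$ rectangle has at most $(L-1)^{1/L}N_2N_1^{1-1/L}+(L-1)N_1$ elements. Its density is therefore at most

$$\delta^2:=(L/N)^{1/L}+L/N .$$

Since $\delta=\exp(-\Omega(\sqrt{\ln N}))$, there is an absolute $N^*$ with $L\delta\le1/15$ for all $N\ge N^*$. For such $N$ we also have $\delta N\ge\delta^2N\ge L$.

*Case $N\ge N^*$.* Let $\theta=\theta^+-\theta^-$ be any matrix with a nonnegative sum on every $d_1\times d_2$ rectangle. Let $\Sigma$, $R_x$ and $R'_y$ be the total, row and column sums of $\theta^+$. We claim that $\sum\theta^-\le\Sigma/3$.

The negative cells contain no $L\times L$ rectangle, so they have density at most $\delta^2$. Call a row or column *heavy* if at least a $\delta$ share of its cells is negative. At most a $\delta$ share of the rows, and of the columns, is heavy.

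For a heavy row $x$, form a random rectangle from $x$, $d_1-1$ uniform other rows, and $d_2$ uniform columns among those where row $x$ is negative. Its expected sum is nonnegative, which gives

$$\sum_y\theta^-_{xy}\le\frac{d_1-1}{N_1-1}\Sigma\le\frac{L}{N_1}\Sigma .$$

The same argument applies to columns. Heavy rows and columns thus contribute at most $2L\delta\Sigma$.

For any other negative cell, averaging over all rectangles that contain it gives

$$\theta^-_{xy}\le\frac L{N_2}R_x+\frac L{N_1}R'_y+\frac{L^2}{N_1N_2}\Sigma .$$

These cells contribute at most $(2L\delta+L^2\delta^2)\Sigma$. As $4/15+1/225<1/3$, the claim follows.

Consequently $\sum\theta_{xy}(1+\psi_{xy})\ge\frac12\Sigma-\frac32\sum\theta^-\ge0$. By Farkas' lemma, $1+\psi$ is a nonnegative combination of indicators of $d_1\times d_2$ rectangles. The coefficients sum to $N_1N_2/(d_1d_2)$, and normalizing them gives the law.

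*Case $N<N^*$.* Put $h_i=(N_i-d_i)/(N_i-1)\ge1/8$ and $\phi=d_1d_2\psi/(h_1h_2)$. Taking $\eta=1/(64L(N^*)^2)$ ensures $|\phi_{xy}|\le1$. Draw a cell $(x,y)$ with probability $(1+\phi_{xy})/(N_1N_2)$. Complete $x$ to $U$ and $y$ to $U'$, uniformly and independently.

Given the cell, $\mathbf 1_U-d_1/N_1$ has mean $h_1(\mathbf 1_{\{x\}}-1/N_1)$, and similarly for $U'$. Since $\phi$ has zero row and column sums, the marginals are uniform and the cross-covariance is $h_1h_2\phi/(N_1N_2)$, as required. ∎

The second lemma steers one pair without disturbing the others.

**Lemma 2.** Let $\gamma=\eta/64$. For each request, each pair $(f,g)$ and each array $\psi$ of the shape of $v_{fg}$ with entries in $[-1,1]$, there is a law of the selection such that:

1. $\mathbb E v_{fg}=\gamma r_fr_g\Pi_{fg}\psi$.
2. $\mathbb E v_{f'g'}=0$ for every other pair.
3. For every pair $(f',g')$, each entry of $v_{f'g'}$ has absolute value at most $4$ and expected absolute value at most $16r_{f'}r_{g'}$.

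Independent neutral draws satisfy item 3 and give every pair mean zero.

*Proof.* For $f\ne\star$ and $\phi$ with entries in $[-1/8,1/8]$, define a one-sided law $\mathcal L(f,\phi)$ by making one change to the neutral law.

- For carry $k$, round $\beta Q_k+\phi$ instead of $\beta Q_k$.
- For level $k$, draw $U_k$ with inclusion probabilities $d_k/N_k+\beta(\Pi_f\phi)_x$. By (1), these lie in $[0,2\beta]\subseteq[0,1]$. They sum to $d_k$, so they are a convex combination of indicators of $d_k$-sets.

Under $\mathcal L(f,\phi)$ we have $\mathbb Ez_f=r_f\Pi_f\phi$, and the other nonconstant modes have mean zero. Under the neutral law, all nonconstant modes have mean zero. Under either law, each entry of each $z_{f'}$ has absolute value at most 2. Its expected absolute value is at most $4r_{f'}$, even given the $c_k$. This proves the last sentence of the lemma.

Up to exchanging the two sides, there are three cases.

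*(a) $g=\star$.* Draw the rows from $\mathcal L(f,\sigma\gamma\psi)$ and the columns neutrally and independently. All three items follow from independence.

*(b) $g$ is a carry and $f\neq\star$.* Toss a fair sign $\xi$. Given $\xi$, draw the sides independently from $\mathcal L(f,8\xi\gamma\psi)$ and $\mathcal L(g,\xi/8)$. Only $(f,g)$, $(f,\star)$ and $(\star,g)$ can have nonzero conditional means. The first is as required, and the other two are odd in $\xi$. Item 3 follows from conditional independence.

*(c) $f$ and $g$ are levels $k$ and $l$.* Draw all the roundings neutrally and independently. Given them, draw $(U_k,U'_l)$ by Lemma 1 applied to

$$\gamma\beta^2\frac{N_kN_l}{d_kd'_l}\,\Pi_{fg}\psi ,$$

whose entries are at most $64\gamma=\eta$ in absolute value by (1). Draw the remaining sets uniformly and independently. This gives item 1.

Given the roundings, all level modes have mean zero, and only $f$ and $g$ are dependent. The carries are independent with mean zero. This gives item 2, and item 3 for all other pairs. For $(f,g)$, expanding the product bounds the expected absolute entry by $(\frac32+3)(7\beta/4)^2<16\beta^2$. ∎

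The third lemma is a standard drift estimate in the style of [10], [11].

**Lemma 3.** Let $y_0=0$, and let $\Delta_t=y_t-y_{t-1}$ satisfy $|\Delta_t|\le5$. Suppose that, given the past,

$$\mathbb E\Delta_t=-b_t\operatorname{sgn}y_{t-1},\qquad\mathbb E\Delta_t^2\le\Lambda b_t,$$

with deterministic $b_t\in[0,1]$ and $\Lambda\ge5$. Then $\mathbb E\cosh(y_t/(2\Lambda))\le2$ and $\mathbb Ey_t^2\le8\Lambda^2$ for all $t$.

*Proof.* Put $\lambda=1/(2\Lambda)$. For $|s|\le1/2$, Taylor's theorem gives $\cosh(u+s)\le\cosh u+s\sinh u+s^2\cosh u$. Since $|\sinh u|\ge\cosh u-1$, we obtain

$$\mathbb E\cosh\lambda y_t\le(1-\lambda b_t/2)\,\mathbb E\cosh\lambda y_{t-1}+\lambda b_t .$$

Induction gives the first bound, and $\cosh u\ge1+u^2/2$ gives the second. ∎

**Theorem 1.** Under Assumptions 1 and 2, Quilt satisfies, for every $t$,

$$\mathbb E\,\mathcal V_t=O\!\left(\tau_{\max}^2\frac{\log\kappa}{\log\log\kappa}\right).$$

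*Proof.* Rescale so that $\tau_{\max}=1$, and fix a class. By Lemma 2, the mean of $v_{fg}$ given the past is $-\rho_{fg}\Pi_{fg}\operatorname{sgn}Y_{fg}$. The increment in (4) therefore has mean $-\tau\rho_{fg}\operatorname{sgn}Y_{fg}$.

Each entry of the correction term has absolute value at most $5\rho_{fg}\le r_fr_g\le1$. So each entry $\Delta$ of the increment satisfies $|\Delta|\le5$ and $\mathbb E\Delta^2\le5\,\mathbb E|\Delta|\le85\tau r_fr_g$. Lemma 3 applies with

$$b_t=\tau\rho_{fg},\qquad \Lambda_{fg}=\frac{85}{\gamma w_fw_g}.$$

Let $D$ be the centered count matrix of the class. Applying $\Pi_{fg}$ to (4) shows that $\Pi_{fg}Y_{fg}$ is the sum of $\tau v_{fg}$ over the requests of the class. By (2), $D=\sum\Gamma_f(\Pi_{fg}Y_{fg})\Gamma_g^\top$. By (3) and Minkowski's inequality,

$$\sqrt{\mathbb E\|D\|^2}\le3\sqrt8\sum_{(f,g)}2^{-(k_f+k_g)/2}\Lambda_{fg}=O\Big(\Big(\sum_{k\ge0}(1+k)^22^{-k/2}\Big)^2\Big)=O(1).$$

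The entries of $D$ sum to zero, so the random relabeling gives each entry mean zero. By Assumption 1, different classes are independent. Their contributions to $\mathbb E\mathcal V_t$ therefore add.

It remains to count the classes. Class $i\ge1$ is used only if $n_{i-1}<8\kappa$. Until it reaches $P$, the sequence $n_i$ at least doubles at each step, so $O(\sqrt{\ln\kappa})$ terms lie below $e^{\sqrt{\ln\kappa}}$. Above that value it grows by a factor of at least $(\ln\kappa)^{1/4}$. Hence $O(\log\kappa/\log\log\kappa)$ classes are used. ∎

## V. Problem Formulation and Optimality

### A. Problem Formulation

The best guarantee available to a blind in-place rule is

$$\mathcal V^*(P,\kappa)=\inf_{\text{rules}}\ \sup_{\text{requests}}\ \sup_t\ \mathbb E\mathcal V_t/\tau_{\max}^2,$$

where rules may be randomized and requests satisfy Assumptions 1 and 2.

**Theorem 2.** For all $16\le\kappa\le P$,

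$$\mathcal V^*(P,\kappa)=\Theta\!\left(\frac{\log\kappa}{\log\log\kappa}\right).$$

The lower bound holds even if all widths are powers of two and all frequencies lie in $\{1,2\}$.

### B. Proof of the Lower Bound

Theorem 1 is the upper bound. For the lower bound, we present clients in phases of rapidly increasing width. Each phase leaves noise that the later, larger rectangles carry too little information to cancel.

For bounded $\kappa$, one request with a power-of-two width in $(P/4,P/2]$ suffices. So let $\ell=\ln\kappa$ be large. All $o(1)$ terms are uniform as $\ell\to\infty$.

Choose powers of two $K\in[\ell^6,2\ell^6)$ and $p\in[P/\kappa,2P/\kappa)$. Put $\alpha_j=K^{j-1}p/P$, and let $J$ be maximal with $\alpha_J\le1/K$. Then $J=\Theta(\ell/\ln\ell)$. Phase $j\le J$ has $T_j=\lceil\ell/\alpha_j^2\rceil$ requests of width $\alpha_jP$. All frequencies are independent and uniform on $\{1,2\}$.

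A lower bound for this random input implies the same bound for some fixed input. We may assume $\mathbb E\mathcal V_t\le\ell$ for all $t$, since otherwise we are done.

***1) Splitting the variance by phase.*** Let $Z_j$ be the count matrix of phase $j$. Let $C=\sum_j Z_j$, with variance $\mathcal V$. Let $\mathcal F_j$ be generated by all the rule's random bits and the frequencies of the first $j$ phases. Put

$$S_j=\mathbb E[Z_{j+1}+\dots+Z_J\mid\mathcal F_j].$$

The martingale $\mathbb E[C\mid\mathcal F_j]$ has orthogonal increments $Z_j+S_j-S_{j-1}$. Also $\operatorname{Var}\bar C=\frac14\sum_j T_j\alpha_j^4\le1$. Hence

$$\sum_{j=1}^J\mathbb E\|Z_j+S_j-S_{j-1}\|^2\le\mathbb E\|C-\mathbb E\bar C\|^2\le\mathbb E\mathcal V+1. \tag{5}$$

We show that each summand is at least $1/16-o(1)$. Fix $j$ and write $\alpha=\alpha_j$.

***2) Replacing the future by samples.*** We use Maurey's sampling idea [12]. Given $\mathcal F_j$, run $M=\lceil\ell^2\rceil$ independent continuations of the later phases. Let $\hat S$ be the average of the counts they add. Then

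$$\mathbb E\|\hat S-S_j\|^2=\frac1M\,\mathbb E\big\|C-\mathbb E[C\mid\mathcal F_j]\big\|^2\le\frac{\ell+1}M=o(1). \tag{6}$$

Round each entry of $S_{j-1}-\hat S$ to the nearest *positive* integer, breaking ties downwards, and call the result $W$. At any cell where the integer $Z_j$ is neither $0$ nor $W$, we have

$$|Z_j+\hat S-S_{j-1}|\ge1/2. \tag{7}$$

The matrix $Z_j-\bar Z_j$ is a difference of two centered count matrices, so $\mathbb E\|Z_j-\bar Z_j\|^2\le4\ell$. As $\bar Z_j\ge\ell$, the expected share of cells with $Z_j=0$ is at most $4/\ell$. It remains to bound the share with $Z_j=W$.

***3) Describing the target with few bits.*** Sample $n=\lceil1/\alpha\rceil$ rows and $n$ columns uniformly with replacement, independently of everything else. For each request in each continuation, record its frequency and which of the $2n$ sampled indices it selects. Call this bit string $\hat\omega$.

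Given $\mathcal F_{j-1}$ and the sample, $\hat\omega$ determines $W$ at the $n^2$ sampled positions. The same formula assigns an array $W^\omega$ of positive integers to every string $\omega$ of that length.

Let $\pi$ be the product law on strings with fair frequency bits, and with Bernoulli$(\alpha_i)$ selection bits for requests of phase $i$. Each bit of $\hat\omega$ has exactly this marginal. The binary entropy satisfies $H(\alpha_i)\le\alpha_i(1+\ell)$, so

$$\mathbb E\ln\frac1{\pi(\hat\omega)}=M\sum_{i>j}T_i\big(\ln2+2nH(\alpha_i)\big)=O\Big(\frac{\ell^4}{K\alpha^2}\Big)=O\Big(\frac1{\ell^2\alpha^2}\Big). \tag{8}$$

***4) Missing the target.*** Let $u(d)$ be the probability that a walk from 0 with uniform steps in $\{1,2\}$ visits $d$. Thus $u(d)=0$ for $d<0$, $u(0)=1$, and $u(d)=\frac12(u(d-1)+u(d-2))$ for $d\ge1$. Since $u(1)=1/2$ and $u(2)=3/4$, we have $u(d)\le3/4$ for all $d\ge1$. With the fair sign $\xi_t=2\tau_t-3$, every integer $d$ satisfies

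$$u(d-\tau_t)\le u(d)+\xi_t\,\frac{u(d-2)-u(d-1)}2 .$$

Fix $\omega$. Whenever a sampled position is selected in phase $j$, apply this inequality with $d$ equal to its entry of $W^\omega$ minus its count so far in the phase. Summing over time and averaging over positions gives

$$\text{share of sampled positions with }Z_j=W^\omega\ \le\ \frac34+\sum_t\xi_ta_t^\omega . \tag{9}$$

Here $|a_t^\omega|\le F_t/2$, where $F_t$ is the share of sampled positions selected by request $t$.

Because the rule is blind, $a_t^\omega$ and $F_t$ are determined before $\xi_t$ is drawn. Using $\cosh x\le e^{x^2/2}$, for every $\lambda>0$ we get

$$\mathbb E\exp\Big(\lambda\sum_t\xi_ta_t^\omega-\frac{\lambda^2}8\sum_tF_t^2\Big)\le1 .$$

Multiply by $\pi(\omega)$, sum over $\omega$, and keep only the term $\omega=\hat\omega$ inside the expectation. Jensen's inequality then yields

$$\mathbb E\sum_t\xi_ta_t^{\hat\omega}\le\frac1\lambda\,\mathbb E\ln\frac1{\pi(\hat\omega)}+\frac\lambda8\sum_t\mathbb EF_t^2 .$$

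Each $F_t$ is a product of two independent $\mathrm{Bin}(n,\alpha)/n$ variables. So $\mathbb EF_t^2\le4\alpha^4$ and $\sum_t\mathbb EF_t^2\le8\ell\alpha^2$. By (8), the choice $\lambda=\ell^{-3/2}\alpha^{-2}$ makes the right side $O(\ell^{-1/2})$.

The sample is independent of $(Z_j,W)$. Hence (9) shows that the expected share of all cells with $Z_j=W$ is at most $3/4+o(1)$. So (7) holds on an expected share of at least $1/4-o(1)$. By (6) and the triangle inequality, each summand in (5) is at least $1/16-o(1)$. Therefore

$$\mathbb E\mathcal V\ge(1/16-o(1))J-1=\Omega(\ell/\ln\ell).\qquad∎$$

### C. Algorithm for Joint Assignment

Blindness is essential to Theorem 2.

**Theorem 3.** Suppose that $P$ and all widths are powers of two, and that all frequencies lie in $\{\tau_{\max}2^{-i}:i\ge0\}$. There is a deterministic in-place rule that sees $\tau_t$ before selecting and keeps $\mathcal V_t\le12\tau_{\max}^2$ for all $t$.

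*Proof.* Run a separate buddy allocator [13] for each frequency. To serve width $p$, take a smallest free dyadic square of side at least $p$. If there is none, open a new copy of the whole grid. Split the square into quadrants repeatedly until one has side $p$, serve that one, and leave the rest free.

A split creates free squares only of sides that had none. So the free squares of each side are at most three quadrants of one square.

The number of times an allocator has served a cell equals the number of opened copies minus the number of free squares containing the cell. The latter function has norm at most $\sum_{j\ge1}\sqrt3\,2^{-j}=\sqrt3$. The distinct frequencies sum to at most $2\tau_{\max}$, so $\sqrt{\mathcal V_t}\le2\sqrt3\,\tau_{\max}$. ∎

## VI. Performance Evaluation

The evaluation is analytical and concerns update counts. It makes no claim about test accuracy.

### A. Baselines and Metrics

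Take one client per round, with frequency 1 unless stated otherwise.

| Rule | In place | Input | $\mathbb E\mathcal V_t$ |
|---|---|---|---|
| Fixed channels [3] | yes | width $P/2$ | $3t^2/16$ |
| Independent random channels [4] | yes | width $P/2$ | $3t/16$ |
| One rolling window for both sides [5] | yes | width $P/4$ | $\Theta(t^2)$ |
| Block-wise rolling [6] | yes | width $P/2$, frequencies $1,2,1,2,\dots$ | $\Theta(t^2)$ |
| Least trained blocks [1] | no | any | $\le\tau_{\max}^2/4$ |
| **Quilt** | yes | any | $O(\tau_{\max}^2\log\kappa/\log\log\kappa)$ |

The first two rows are direct computations. In the third, at least half of the blocks lie too far from the diagonal ever to be selected. In the fourth, two quadrants always receive the larger frequency. That row counts direct training only, not the broadcast step of [6].

### B. Impact of Architecture

Form a graph with one vertex for each set of activations that must share a channel selection, and one edge for each composed weight.

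***1) Chains.*** Use $A_t$ and $B_t$ at alternate vertices. Every layer then has count matrix $C_t$ or $C_t^\top$, so Theorem 1 holds at any depth.

***2) Skip connections.*** If the graph is properly $\chi$-colored, draw one set per color, each with its own permutation. Store one array for each nonconstant mode paired with $\star$, and one for each two nonconstant modes of different colors. Steer each array with probability $w_fw_g/\chi^2$, and draw the uninvolved colors neutrally and independently.

Arrays that are not steered still have $\mathbb Ev_{fg}=0$. The proof of Theorem 1 applies with $\rho_{fg}$ divided by $\chi^2$, and the bound grows by a factor of $\chi^4$.

***3) Recurrent weights.*** A loop forces $A_t=B_t$. The diagonal counts then average $\sum_s\tau_s\alpha_s$, where $\alpha_s=p_s/P$, while $\bar C_t=\sum_s\tau_s\alpha_s^2$. Hence every in-place rule has

$$\mathcal V_t\ge\frac1P\Big(\sum_{s\le t}\tau_s\alpha_s(1-\alpha_s)\Big)^2 .$$

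A bound that is uniform in time therefore exists exactly when the graph has no loop.

## VII. Related Work

The variance criterion and the least-trained rule come from Heroes [1]. FedRolex [5] balances channels. The closest in-place scheme is FedBRB [6], which observed that a rolling window leaves many weights untrained and proposed cycling through tiles. It guarantees coverage for power-of-two width ratios, but gives no variance bound. The dropout designs of Chisaki, Fuji-Hara and Miyamoto [7] balance weights over a complete design fixed in advance. We know of no earlier time-uniform bound for arbitrary online widths and frequencies, and of no earlier lower bound that grows with heterogeneity.

Our tools come largely from online discrepancy. Steering each coefficient of a multiscale expansion against its current sign is the idea of Haar thinning [14], and related expansions appear in [15]. The optimal general theorem for online vector balancing [16] chooses signs for increments that it has already seen. Its guarantee scales with their Euclidean norm, which here can be of order $P\tau_{\max}$.

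Lemma 1 is related to fractional decompositions of dense graphs into cliques of fixed size [17]. Here the rectangles grow while the allowed perturbation stays constant. The mixture over descriptions in Section V-B is a standard device in online learning.

## VIII. Conclusion

For blind rules, keeping coefficient blocks in place raises the optimal expected variance from $\Theta(\tau_{\max}^2)$ to $\Theta(\tau_{\max}^2\log\kappa/\log\log\kappa)$. This price depends on how extreme the clients' widths are, and not on the length of training.

Quilt establishes the order of growth and is not tuned for deployment. Its constants are large, and Lemma 1 obtains its law from a linear program of quasi-polynomial size. We have not determined the optimal variance for deterministic blind rules, or for frequency-aware rules beyond the inputs of Theorem 3.

## References

[1] J. Yan, J. Liu, S. Wang, H. Xu, H. Liu, and J. Zhou, "Heroes: Lightweight federated learning with neural composition and adaptive local update in heterogeneous edge networks," arXiv:2312.01617, 2023.

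[2] Y. Mei, P. Guo, M. Zhou, and V. Patel, "Resource-adaptive federated learning with all-in-one neural composition," *NeurIPS*, 2022.

[3] E. Diao, J. Ding, and V. Tarokh, "HeteroFL: Computation and communication efficient federated learning for heterogeneous clients," *ICLR*, 2021.

[4] S. Caldas, J. Konečný, H. B. McMahan, and A. Talwalkar, "Expanding the reach of federated learning by reducing client resource requirements," arXiv:1812.07210, 2018.

[5] S. Alam, L. Liu, M. Yan, and M. Zhang, "FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction," *NeurIPS*, 2022.

[6] Z. Xu, M. Xu, T. Liao, Z. Zheng, and C. Chen, "FedBRB: An effective solution to the small-to-large scenario in device-heterogeneity federated learning," arXiv:2402.17202, 2024.

[7] S. Chisaki, R. Fuji-Hara, and N. Miyamoto, "Combinatorial designs for deep learning," arXiv:1809.08404, 2018.

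[8] R. L. Graham, "Bounds for certain multiprocessing anomalies," *Bell Syst. Tech. J.*, vol. 45, 1966.

[9] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.

[10] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, vol. 23, 1977.

[11] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[13] K. C. Knowlton, "A fast storage allocator," *Commun. ACM*, vol. 8, 1965.

[14] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas, "The power of online thinning in reducing discrepancy," arXiv:1608.02895, 2016.

[15] N. Bansal, H. Jiang, S. Singla, and M. Sinha, "Online vector balancing and geometric discrepancy," *STOC*, 2020.

[16] J. Kulkarni, V. Reis, and T. Rothvoss, "Optimal online discrepancy minimization," arXiv:2308.01406, 2023.

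[17] R. Yuster, "Asymptotically optimal $K_k$-packings of dense graphs via fractional $K_k$-decompositions," *J. Combin. Theory Ser. B*, vol. 95, 2005.
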